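# Recovering a Locally Optimal Graph Clustering from Few Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-supervised graph clustering the $n$ vertices of a graph are divided into $k$ clusters, and some vertices are labeled with their clusters in advance. The cost $\rho$ of a clustering counts the edges that join different clusters and the nonadjacent pairs that share a cluster. We ask how many further labels an algorithm must request in order to reconstruct an unknown clustering exactly. The only assumption is that local search, moving one unlabeled vertex at a time, cannot improve this clustering.

We give a randomized polynomial time algorithm that requests $(2+\varepsilon)\sqrt{k\rho}+O(\varepsilon^{-2}k\log n)$ labels without knowing $\rho$. The constant 2 cannot be decreased, the order of the second term cannot be decreased, and deterministic algorithms need $\Omega(\rho)$ labels already for $k=4$. These lower bounds are unconditional. If the unknown clustering is globally optimal, then $k+\sqrt{56k\rho}$ labels suffice, and they can be chosen deterministically and all at once.

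**Keywords:** Graph clustering · Semi-supervised clustering · Local search · Label complexity

## 1 Introduction

A clustering method groups objects using information about their similarity. A *semi-supervised* method also receives the clusters of a few objects. Such labels usually come from an expert and are expensive, so it matters how many of them are needed and which objects should get them. We study this question for *graph clustering*, where the objects are vertices and the similar pairs are edges.

All graphs below are simple. A *cluster graph* is a disjoint union of complete graphs, whose vertex sets are called *clusters*. For graphs $G_1=(V,E_1)$ and $G_2=(V,E_2)$ put
$$\rho(G_1,G_2)=|E_1\Delta E_2|.$$
Il'ev, Il'eva, and Morshinin [8] consider the following problem.

**SSGC$_k$ (Set Semi-supervised Graph $k$-Clustering).** The input is a graph $G=(V,E)$ with $n$ vertices and disjoint nonempty sets $Z_1,\dots,Z_k\subset V$, $k\ge2$. A *solution* is a cluster graph $M$ on $V$ with clusters $C_1,\dots,C_k$ such that $Z_i\subseteq C_i$. Minimize $\rho(G,M)$.

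The case $|Z_1|=\dots=|Z_k|=1$ is denoted by **SGC$_k$**. The vertices outside $Z=Z_1\cup\dots\cup Z_k$ are called *free*, and the *label* of a vertex of $C_i$ is $i$. A solution $M$ is *locally optimal* if moving one free vertex to another cluster never decreases $\rho(G,M)$. For $k=2$ these are exactly the solutions at which the local search procedure of [8] stops.

In [8] the labeled vertices are fixed by the input. We allow the algorithm to choose more of them.

**RGC$_k$ (Recovery of a Graph $k$-Clustering).** The input is an instance of **SSGC$_k$**. A teacher holds a locally optimal solution $M$ and reports the label in $M$ of any requested vertex. Find $M$ with as few requests as possible.

The number $k$ is a part of the input. The value $\rho=\rho(G,M)$ is unknown to the algorithm, and it may be much larger than the optimum.

In 2004, Bansal, Blum, and Chawla [3] gave constant factor approximation algorithms for graph clustering. In 2006, Giotis and Guruswami [7] found an approximation scheme for a fixed number of clusters, which was later accelerated by Karpinski and Schudy [9]. In 2008, Coleman, Saunderson, and Wirth [5] obtained the factor 2 for two clusters by local search. In 2020, this guarantee was extended to **SSGC$_2$** in [8], where it is also noted that **SSGC$_k$** is NP-hard for all $k\ge2$.

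In 2016, Ashtiani, Kushagra, and Ben-David [2] studied a teacher who tells whether two objects share a cluster. Ailon, Bhattacharya, and Jaiswal [1] used $O(k^{14}\varepsilon^{-6}\log k\log n)$ such *same-cluster queries* to get a $(1+\varepsilon)$-approximate graph clustering. In 2019, Saha and Subramanian [10] recovered an optimal clustering exactly with $2\rho$ same-cluster queries, hence with $4\rho$ labels. Their number of clusters is unrestricted, and their correctness proof also uses only moves of single vertices.

The quantity $\sqrt{k\rho}$ appears in the exact algorithm of Fomin et al. [6], which runs in time $2^{O(\sqrt{k\rho})}n^{O(1)}$. They observe that a solution is determined by $O(\sqrt{\rho/k})$ vertices of each cluster together with the labels of all vertices that have many disagreements. This set depends on the unknown solution, and they find it by exhaustive search.

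In this paper we solve **RGC$_k$** in polynomial time with
$$(2+\varepsilon)\sqrt{k\rho}+O(\varepsilon^{-2}k\log n)$$
labels (Theorem 1). We then show that neither term can be improved and that randomization is necessary (Theorems 2 and 3). For globally optimal solutions we remove randomization, adaptivity, and the logarithm at the price of a larger constant (Theorem 4). This also improves the bound of [10] in its own model whenever $k=o(\rho^{1/3})$ (Theorem 5).

## 2 Problem RGC$_k$

### 2.1 Notation and Auxiliary Propositions

Let $N[v]$ consist of the vertex $v$ and its neighbors in $G$, and let $d(v)=|N[v]|$. For $A\subseteq V$ put
$$\delta(v,A)=|N[v]\,\Delta\,A|,\qquad \sigma(v,A)=|A\cap N[v]|-|A\setminus N[v]|.$$
Then $\sigma(v,A)=d(v)-\delta(v,A)$. Given a solution $M$, we write $C(v)$ for the cluster containing $v$. The number $\delta(v,C(v))$ counts the pairs containing $v$ on which $G$ and $M$ differ, so
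$$\sum_{v\in V}\delta(v,C(v))=2\rho(G,M).\tag{1}$$

**Lemma 1.** *A solution is locally optimal if and only if $\delta(v,C(v))<\delta(v,C)$, or equivalently $\sigma(v,C(v))>\sigma(v,C)$, for every free vertex $v$ and every cluster $C\ne C(v)$.*

*Proof.* Moving $v$ to $C$ changes the cost by
$$\delta(v,C\cup\{v\})-\delta(v,C(v))=\delta(v,C)-1-\delta(v,C(v)).\qquad\square$$

**Lemma 2.** *Let $C$ be a cluster of a locally optimal solution and let $v$ be a free vertex. If $\delta(v,C)\le|C|/2$, then $v\in C$.*

*Proof.* For any other cluster $C'$ the triangle inequality gives
$$\delta(v,C')\ge|C|+|C'|-\delta(v,C)\ge\delta(v,C).$$
By Lemma 1, $v\notin C'$. $\square$

We also use a standard consequence of Bernstein's inequality.

**Lemma 3.** *Let $X$ be a sum of independent nonnegative random variables, each of which is either constant or bounded by $\beta>0$. If $\mathbf EX\le m$ and $0<\eta\le1$, then*
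$$\Pr\big(|X-\mathbf EX|\ge\eta m\big)\le2\exp\left(-\frac{\eta^2m}{3\beta}\right).$$

### 2.2 Testing Procedure

Put $x=|C\cap N[v]|$ and $y=|C\setminus N[v]|$. Then $|C|=x+y$ and $\delta(v,C)=d(v)-x+y$, whence
$$|C|-2\delta(v,C)=3x-y-2d(v).\tag{2}$$
So the condition of Lemma 2 reads $3x-y\ge2d(v)$. The following procedure checks it, with a margin, on a weighted set of labeled vertices.

**Procedure TEST$(v,w,\eta)$.**

**Input:** a free vertex $v$, a number $\eta>0$, and weights $w(u)\ge0$, $u\in V$. Every vertex of positive weight has an assigned label.

**Output:** a label or the answer "unknown".

**Step 1.** For $i=1,\dots,k$ compute the total weight $X_i$ of the vertices with label $i$ in $N[v]$, and the total weight $Y_i$ of the vertices with label $i$ outside $N[v]$.

**Step 2.** If some $i$ satisfies
$$3X_i-Y_i\ge(2+4\eta)\,d(v),\tag{3}$$
then return such an $i$. Otherwise return "unknown".

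**End.**

### 2.3 Randomized Algorithm for Problem RGC$_k$

The idea of placing the clear-cut vertices by means of a random sample comes from [7,9]. Here the clusters may have very different sizes, so we sample a vertex with probability inversely proportional to its degree. Such a sample is too sparse among the vertices of large degree. We therefore treat those vertices first and afterwards count them exactly.

**Algorithm B$_1$.**

**Input:** an instance of **RGC$_k$** and a number $0<\varepsilon\le1$.

**Output:** labels of all free vertices.

**Step 1.** Set $\eta=\varepsilon/24$ and $L=\lceil3\eta^{-2}\ln(5n^3)\rceil$. Number the free vertices so that $d(v_1)\ge d(v_2)\ge\cdots$.

**Step 2.** Include every free vertex $u$ in a set $R$ independently with probability $p(u)=\min\{1,L/d(u)\}$. Request the labels of all vertices of $R$.

**Step 3.** For $j=1,2,\dots$ such that $v_j\notin R$, do the following.

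**Step 3.1.** Define
$$w_j(u)=\begin{cases}1&\text{for }u\in Z\cup\{v_1,\dots,v_{j-1}\},\\ 1/p(u)&\text{for }u\in R\setminus\{v_1,\dots,v_{j-1}\},\\ 0&\text{otherwise.}\end{cases}$$

**Step 3.2.** Run **TEST**$(v_j,w_j,\eta)$. If it returns a label, assign this label to $v_j$. Otherwise request the label of $v_j$.

**End.**

One call of **TEST** takes $O(n)$ arithmetic operations, so the algorithm takes $O(n^2)$.

**Theorem 1.** *Let the teacher hold any locally optimal solution $M$, and let $\rho=\rho(G,M)$. With probability at least $1-1/n$, algorithm $\mathbf B_1$ returns $M$ and requests at most*
$$(2+\varepsilon)\sqrt{k\rho}+4kL=(2+\varepsilon)\sqrt{k\rho}+O(\varepsilon^{-2}k\log n)$$
*labels.*

*Proof.* Let $C_1,\dots,C_k$ be the clusters of $M$. Define $w_j$ by the formula of step 3.1 for every $j$, whether or not $v_j\in R$. For a pair $(i,j)$ write
$$d=d(v_j),\qquad x=|C_i\cap N[v_j]|,\qquad y=|C_i\setminus N[v_j]|,$$
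$$X=\sum_{u\in C_i\cap N[v_j]}w_j(u),\qquad Y=\sum_{u\in C_i\setminus N[v_j]}w_j(u).$$
For fixed $j$ the weights $w_j(u)$ are independent and have mean 1. A nonconstant weight belongs to a free vertex $u$ that does not precede $v_j$, so it is at most $d(u)/L\le d/L$. Also $x\le d$. By Lemma 3, each of the inequalities
$$|X-x|<\eta d,\qquad|Y-y|<\eta\max\{y,d\}\tag{4}$$
fails with probability at most $2e^{-\eta^2L/3}\le2/(5n^3)$. There are at most $2n^2$ such inequalities, so all of them hold with probability at least $1-4/(5n)$. Assume that they do.

We show by induction on $j$ that all assigned labels are correct. If the earlier labels are correct, then the numbers $X_i,Y_i$ computed for $v_j$ equal $X,Y$. Suppose that $i$ satisfies (3). If $y>d$, then (4) gives
$$3X-Y<3(1+\eta)d-(1-\eta)d=(2+4\eta)d,$$
contrary to (3). Hence $y\le d$, and (3), (4) imply $3x-y>2d$. By (2) and Lemma 2, $v_j\in C_i$. Thus the algorithm returns $M$.

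It remains to count the requests. Call a free vertex $v$ *clear* if
$$\delta(v,C(v))\le\left(\tfrac12-6\eta\right)|C(v)|.$$
Since $d(v)$ and $|C(v)|$ differ by at most $\delta(v,C(v))$, a clear vertex satisfies
$$\tfrac12|C(v)|\le d(v)\le\tfrac32|C(v)|.\tag{5}$$
Let $v_j\in C_i$ be clear. By (2) and (5),
$$3x-y-2d\ge12\eta|C_i|\ge8\eta d.$$
In particular, $y\le3x-2d\le d$, and now (4) yields (3). So no clear vertex is requested at step 3.

By (5), a clear vertex of $C_i$ enters $R$ with probability at most $2L/|C_i|$. The expected number of clear vertices in $R$ is therefore at most $2kL$. By Lemma 3, this number exceeds $4kL$ with probability at most $2e^{-2kL/3}\le1/(5n)$.

Finally, let $q_i$ be the number of free vertices of $C_i$ that are not clear. By (1),
$$\left(\tfrac12-6\eta\right)\sum_iq_i^2\le\left(\tfrac12-6\eta\right)\sum_iq_i|C_i|\le2\rho.$$
The Cauchy–Schwarz inequality gives
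$$\sum_iq_i\le\frac{2\sqrt{k\rho}}{\sqrt{1-\varepsilon/2}}\le(2+\varepsilon)\sqrt{k\rho}.$$
Every requested vertex is either counted in this sum or is a clear vertex of $R$. The two failure probabilities add up to at most $1/n$.

This proves Theorem 1.

## 3 Lower Bounds for Problem RGC$_k$

The bounds of this section hold already for instances of **SGC$_k$**, and they do not restrict the running time.

### 3.1 Auxiliary Proposition

Two solutions *agree on* $Q\subseteq V$ if each vertex of $Q$ has the same label in both. An algorithm *recovers $M$ with $q$ labels* if, when the teacher holds $M$, it returns $M$ after at most $q$ requests. The next lemma is a form of Yao's averaging argument [12].

**Lemma 4.** *Let $\mu$ be a probability distribution on the locally optimal solutions of an instance, let $\mathcal G$ be a set of such solutions with $\mu(\mathcal G)>0$, and let $\Lambda>0$. Suppose that for all $M\in\mathcal G$ and all $Q\subseteq V$ with $|Q|\le q$, the solutions that agree with $M$ on $Q$ have total probability at least $\Lambda\mu(M)$. Then for every randomized algorithm there is $M\in\mathcal G$ which it recovers with $q$ labels with probability at most $1/(\Lambda\mu(\mathcal G))$.*

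*Proof.* Fix the random bits. Let $\mathcal S$ be the set of all $M\in\mathcal G$ recovered with $q$ labels. For $M\in\mathcal S$ let $\mathcal B(M)$ consist of the solutions that agree with $M$ on the vertices requested in the run for $M$. On every member of $\mathcal B(M)$ the algorithm makes the same run and returns $M$. Hence the sets $\mathcal B(M)$ are disjoint, and $\Lambda\mu(\mathcal S)\le1$. Now average over the random bits. $\square$

### 3.2 The Constant 2

We construct an instance in which nearly every vertex has to be requested.

**Theorem 2.** *For every $0<\varepsilon<1$ and every sufficiently large $k$ there are arbitrarily large instances of $\mathbf{SGC}_k$ with the following property. For every randomized algorithm there is a locally optimal solution $M$ with $\rho(G,M)=\Omega(n^2/k)$ which the algorithm recovers with $(2-\varepsilon)\sqrt{k\rho(G,M)}$ labels with probability at most $\varepsilon$.*

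On these instances $k\log n=o(\sqrt{k\rho})$ as $n\to\infty$. Thus the constant 2 in Theorem 1 cannot be replaced by a smaller absolute constant.

*Proof.* Put $\eta=\varepsilon/4$ and $\lambda=2/\eta^3$. Fix $r$ with $\binom r2\ge16\lambda/\eta^2$; in particular, $\eta r\ge2$. Let $k$ be so large that $b=k-\binom r2$ is at least $\binom r2/\eta$. Take any integer $\ell\ge2/\eta$ and put $s=2r\ell$.

*The instance.* A *block* contains $s$ *ordinary* vertices, divided into independent sets $V_{h,i}$ of size $\ell$, where $h\in\{1,2\}$ and $1\le i\le r$. The sets $V_{h,i}$ and $V_{h',i'}$ are completely joined if exactly one of the equalities $h=h'$, $i=i'$ holds. Otherwise there are no edges between them. The block has two more vertices $z,z'$, each adjacent to all other vertices of the block.

The graph $G$ consists of $b$ disjoint blocks and of vertices $z_{ij}$, $1\le i<j\le r$. The vertex $z_{ij}$ is adjacent to all vertices of $V_{1,i}\cup V_{2,i}\cup V_{1,j}\cup V_{2,j}$ in every block. The set $Z$ consists of the $b$ vertices $z$ and all vertices $z_{ij}$, so $|Z|=k$.

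For an ordinary vertex $v$ of a block $B$ we have $|B\cap N[v]|=r\ell+3$ and $|B\setminus N[v]|=r\ell-1$. Therefore
$$\sigma(v,B)=4.\tag{6}$$

An edge between $V_{h,i}$ and $V_{h,j}$, $i<j$, is called a *movable edge of type $ij$*. There are $T=br(r-1)\ell^2$ movable edges. A set $F$ of movable edges is *admissible* if its edges lie in different blocks and have different types. For such $F$ we define a solution $M_F$. Start with the blocks as the *large* clusters and the sets $\{z_{ij}\}$ as the *small* clusters. Then move both ends of each edge of $F$ to the small cluster of its type.

*Local optimality.* We check the condition of Lemma 1 for $M_F$. Let $w$ be a free vertex of a block $B$. A cluster disjoint from $B$ contains at most one neighbor of $w$, so $\sigma(w,\cdot)\le1$ on it. If $B$ contains no edge of $F$, then $\sigma(w,B)\ge4$ and we are done. Otherwise let $uv\in F$ lie in $B$ and have type $ij$. Put $B'=B\setminus\{u,v\}$ and $S=\{z_{ij},u,v\}$.

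- If $w\in\{u,v\}$, then $\sigma(w,S)=3$ and $\sigma(w,B')=2$.
- If $w=z'$, then $\sigma(w,B')=s$ and $\sigma(w,S)=1$.
- If $w\in B'$ is ordinary and adjacent to at most one of $u,v$, then $\sigma(w,B')\ge4$ and $\sigma(w,S)\le1$.
- If $w\in B'$ is ordinary and adjacent to both $u$ and $v$, then $w\in V_{h,i'}$ with $i'\notin\{i,j\}$. So $w$ is not adjacent to $z_{ij}$, and $\sigma(w,B')=2$, $\sigma(w,S)=1$.

In each case the cluster of $w$ has the strictly largest value of $\sigma$. Hence $M_F$ is locally optimal.

*The cost.* We have $\rho(G,M_\emptyset)=b\big(s(r\ell-1)/2+s(r-1)\big)$. By (6) and the formula in the proof of Lemma 1, moving the first end of an edge of $F$ adds 2 to the cost, and moving the second end adds 0. Consequently,
$$\frac{bs^2}4\le\rho(G,M_F)\le\frac{bs^2}4\left(1+\frac2\ell\right).$$
The left inequality gives $\rho(G,M_F)=\Omega(n^2/k)$. Since $k\le(1+\eta)b$ and $2/\ell\le\eta$, the right one gives
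$$(2-\varepsilon)\sqrt{k\rho(G,M_F)}\le(1-2\eta)(1+\eta)bs\le(1-\eta)bs.\tag{7}$$

*The distribution.* Let $\mu(M_F)$ be proportional to $(\lambda/T)^{|F|}$ over all admissible $F$. Deleting an edge preserves admissibility, so each movable edge belongs to $F$ with probability at most $\lambda/T$. Hence $\mathbf E|F|\le\lambda$, and the set $\mathcal G=\{M_F:|F|\le2\lambda\}$ has $\mu(\mathcal G)\ge1/2$.

Let $M_F\in\mathcal G$ and $|Q|\le(1-\eta)bs$. The ordinary vertices form $2b$ sets $V_{h,1}\cup\dots\cup V_{h,r}$, two in each block. If such a set has $x$ vertices outside $Q$, then it contains at least $x(x-\ell)/2$ movable edges disjoint from $Q$. The mean $\bar x$ of these $2b$ numbers is at least $\eta r\ell\ge2\ell$. By convexity, the number of movable edges disjoint from $Q$ is at least
$$b\bar x(\bar x-\ell)\ge\frac{b\bar x^2}2\ge\frac{\eta^2T}2.$$
The number of movable edges that share a block or a type with an edge of $F$ is at most
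$$2\lambda\left(\frac Tb+\frac T{\binom r2}\right)\le\frac{\eta^2T}4.$$
So there are at least $\eta^2T/4$ edges $e\notin F$ such that $F\cup\{e\}$ is admissible and $M_{F\cup\{e\}}$ agrees with $M_F$ on $Q$. Each of these solutions has probability $(\lambda/T)\mu(M_F)$.

Lemma 4 now applies with $q=(1-\eta)bs$ and $\Lambda=\eta^2\lambda/4=2/\varepsilon$. It gives a solution that is recovered with $q$ labels with probability at most $\varepsilon$.

Together with (7), this proves Theorem 2.

### 3.3 Randomization and the Logarithmic Term

**Theorem 3.**

*(a) For every integer $a\ge1$ there are an instance of $\mathbf{SGC}_4$ with $24a+4$ vertices and a locally optimal solution of cost $\rho=24a$ on which every deterministic algorithm for $\mathbf{RGC}_4$ requests more than $\rho/24$ labels.*

*(b) There are a constant $c>0$ and arbitrarily large instances of $\mathbf{SGC}_k$, with growing $k$, that have the following property. For every randomized algorithm there is a locally optimal solution of cost $O(k\log n)$ which the algorithm recovers with $ck\log n$ labels with probability less than $1/20$.*

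In case (a), algorithm $\mathbf B_1$ needs only $O(\sqrt\rho)$ labels. In case (b) we have $\sqrt{k\rho}=O(k\sqrt{\log n})$, so no bound of the form $O(\sqrt{k\rho})+o(k\log n)$ is possible.

*Proof.* A *gadget* consists of four disjoint cliques $K_1,\dots,K_4$. The clique $K_i$ has one vertex $z_i\in Z$ and $6a$ free vertices. Divide the free vertices of $K_1\cup K_2$ into $3a$ *quadruples*, each with two vertices from $K_1$ and two from $K_2$. Turn each quadruple into a clique by adding four edges. Do the same for $K_3\cup K_4$.

The *plain* solution of the gadget has clusters $C_i=K_i$. Its cost is $24a$, and it is locally optimal by Lemma 1.

A *mixed* solution is obtained as follows. Divide the quadruples of $K_1\cup K_2$ into three groups of size $a$. The vertices of the first group keep their plain labels, the second group goes to $C_3$, and the third goes to $C_4$. Divide the quadruples of $K_3\cup K_4$ likewise, sending the second and third groups to $C_1$ and $C_2$.

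All clusters of a mixed solution have size $6a+1$. So the condition of Lemma 1 says that $C(v)$ contains more vertices of $N[v]$ than any other cluster does. For a free vertex $v\in K_1$, the numbers $|N[v]\cap C_i|$, $i=1,\dots,4$, are
$$(2a+1,\ 2,\ 2a,\ 2a)\ \text{ if }v\in C_1,\qquad(2a+1,\ 0,\ 2a+2,\ 2a)\ \text{ if }v\in C_3.$$
The remaining cases are symmetric. Thus every mixed solution is locally optimal.

(a) Take one gadget and let the teacher hold the plain solution. A set $Q$ of at most $a$ vertices meets at most $a$ quadruples. Putting these quadruples into the first groups, we get a mixed solution that agrees with the plain one on $Q$. So the algorithm cannot stop after at most $a$ requests.

(b) Take an integer $t\ge20$, put $a=2t$, and let $G$ be the disjoint union of $g=100a\cdot6^t$ gadgets. Then $k=4g$, $n=(24a+4)g$, and $\log n=\Theta(t)$. Any choice of a plain or mixed solution in each gadget is locally optimal for $G$, because all clusters have the same size and no edges join different gadgets.

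Define $\mu$ by treating the gadgets independently. A gadget is plain with probability $1-1/a$, and otherwise it gets a uniformly random mixed solution. Let $\mathcal G$ consist of the solutions of this form with at most $10g/a\le g/4$ mixed gadgets. By Markov's inequality, $\mu(\mathcal G)\ge9/10$. Every $M\in\mathcal G$ has cost at most
$$24ag+\frac{10g}a(24a+4)^2=O(ag)=O(k\log n).$$

Let $M\in\mathcal G$ and $|Q|\le gt/2$. At most $g/2$ gadgets contain more than $t$ vertices of $Q$. Hence at least $g/4$ gadgets are plain in $M$ and contain at most $t$ vertices of $Q$. In such a gadget, a random mixed solution puts all quadruples meeting $Q$ into the first groups with probability at least
$$\left(\frac{a-t}{3a}\right)^t=6^{-t}.$$
So the solutions that agree with $M$ on $Q$ and differ from $M$ in exactly this gadget have total probability at least $\mu(M)6^{-t}/a$. Different gadgets give disjoint sets of solutions. Lemma 4 applies with $q=gt/2=\Theta(k\log n)$ and $\Lambda=g6^{-t}/(4a)=25$, and $1/(\Lambda\mu(\mathcal G))<1/20$.

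This proves Theorem 3.

The order of the bound in (a) is exact. By Lemma 1, free vertices with equal sets $N[v]$ have equal labels. By (1), all but at most $2\rho$ vertices satisfy $N[v]=C(v)$. So one request for each distinct set $N[v]$ solves **RGC$_k$** deterministically with at most $2\rho+k$ labels.

## 4 Recovery of Optimal Solutions

### 4.1 Auxiliary Proposition

The mixed solutions of Sect. 3.3 split large cliques whose vertices have almost equal neighborhoods. An optimal solution cannot do this. For exactly equal neighborhoods this is well known (see [6]), and approximate versions underlie the preclustering method of Cohen-Addad et al. [4]. We need a version that respects the sets $Z_i$ and creates no new cluster.

**Lemma 5.** *Let $K$ be a set of $m$ free vertices. Suppose that some set $A\supseteq K$ satisfies $\delta(u,A)<m/4$ for all $u\in K$. Then in every optimal solution $M^*$ to $\mathbf{SSGC}_k$ the set $K$ lies in one cluster.*

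*Proof.* For distinct vertices $u,x$ put $J(u,x)=1$ if $ux\in E$, and $J(u,x)=-1$ otherwise. The cost of a solution equals $|E|$ minus the sum of $J$ over the pairs inside its clusters.

Let $C(u)$ denote the cluster of $u$ in $M^*$. For $u\in K$ put
$$O_u=C(u)\setminus K,\quad s_u=|K\setminus C(u)|,\quad\alpha_u=|K\setminus N[u]|,\quad\beta_u=|(N[u]\Delta A)\setminus K|.$$
Then $\alpha_u+\beta_u=\delta(u,A)$. Let $\mathcal S$ be the set of unordered pairs in $K$ separated by $M^*$, so that $|\mathcal S|=\frac12\sum_us_u$. Suppose that $\mathcal S\ne\emptyset$.

For $w\in K$, moving all of $K$ to $C(w)$ gives a feasible solution and decreases the cost by
$$\sum_{\{u,u'\}\in\mathcal S}J(u,u')+\sum_{u\in K}\big(\sigma(u,O_w)-\sigma(u,O_u)\big).\tag{8}$$

Every pair $\{u,u'\}\in\mathcal S$ has $s_u+s_{u'}\ge m$. So $\mathcal S$ contains at most $\frac1m\sum_u\alpha_us_u$ nonadjacent pairs, and the first sum in (8) is at least $\sum_us_u\left(\frac12-\frac{2\alpha_u}m\right)$.

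The average of the second sum over $w\in K$ equals
$$\frac1m\sum_{\{u,w\}\in\mathcal S}\big(\sigma(u,O_w)-\sigma(w,O_w)+\sigma(w,O_u)-\sigma(u,O_u)\big).$$
Here $O_u$ and $O_w$ are disjoint, and at most $\beta_u+\beta_w$ vertices outside $K$ are adjacent to exactly one of $u,w$. So each term is at least $-2(\beta_u+\beta_w)$, and the average is at least $-\frac2m\sum_u\beta_us_u$.

Therefore the average of (8) over $w$ is at least
$$\sum_{u\in K}s_u\left(\frac12-\frac{2\delta(u,A)}m\right)>0,$$
which contradicts the optimality of $M^*$. $\square$

### 4.2 Deterministic Algorithm

Van Zuylen and Williamson [11] gave a deterministic polynomial time algorithm that finds a cluster graph $P$ with $\rho(G,P)\le3\rho(G,M)$ for every cluster graph $M$ on $V$. The graph $P$ may have any number of clusters and need not respect the sets $Z_i$.

**Algorithm B$_2$.**

**Input:** an instance of **RGC$_k$** in which the teacher holds an optimal solution.

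**Output:** labels of all free vertices.

**Step 1.** Compute $P$ by the algorithm of [11].

**Step 2.** For every cluster $A$ of $P$ that contains free vertices, do the following.

**Step 2.1.** List the free vertices $u_1,\dots,u_p$ of $A$ in nondecreasing order of $\delta(u_j,A)$. Let $m$ be the largest index with $\delta(u_m,A)<m/4$. If there is no such index, set $m=1$.

**Step 2.2.** Request the labels of $u_m,\dots,u_p$. Assign the label of $u_m$ to $u_1,\dots,u_{m-1}$.

**End.**

The requests do not depend on the answers, so they can all be made at once.

**Theorem 4.** *Let the teacher hold an optimal solution $M^*$ to $\mathbf{SSGC}_k$, and let $\rho=\rho(G,M^*)$. Then algorithm $\mathbf B_2$ returns $M^*$ and requests at most $k+\sqrt{56k\rho}$ labels.*

*Proof.* If $m>1$, then Lemma 5 applies to $K=\{u_1,\dots,u_m\}$. So all assigned labels are correct.

Let $q_i$ be the number of requested vertices in the $i$th cluster of $M^*$, and let $q=\sum_iq_i$. The sum $\sum_iq_i(q_i-1)$ counts the ordered pairs of distinct requested vertices that share a cluster of $M^*$. Among these pairs, at most
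$$2\rho(P,M^*)\le2\rho(G,P)+2\rho\le8\rho$$
are separated by $P$.

Now consider one cluster $A$ of $P$. For $j>m$ we have $\delta(u_j,A)\ge j/4$. So the number of ordered pairs of distinct requested vertices in $A$ is
$$(p-m+1)(p-m)\le2\sum_{j=m+1}^pj\le8\sum_{u\in A}\delta(u,A).$$
By (1), applied to $P$, the sum of these numbers over all $A$ is at most $16\rho(G,P)\le48\rho$. Hence
$$\frac{q^2}k-q\le\sum_iq_i(q_i-1)\le56\rho.$$
If $q>k$, then $(q-k)^2\le q(q-k)\le56k\rho$.

This proves Theorem 4.

Theorem 4 is tight up to a constant factor. Consider **SGC$_k$** on the edgeless graph with $ks$ vertices. Its optimal solutions are all solutions with clusters of size $s$, and $\rho=ks(s-1)/2$. Two unrequested free vertices from different clusters can be exchanged without changing any answer. So a deterministic algorithm needs at least $(k-1)(s-1)$ labels, which is $(1-o(1))\sqrt{2k\rho}$ as $k,s\to\infty$. We do not determine the best constant for optimal solutions.

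Finally, we return to the setting of [10], where no vertices are labeled in advance and the number of clusters is unrestricted.

**Theorem 5.** *Let the teacher hold a cluster graph $M^*$ nearest to $G$ among all cluster graphs on $V$. If $M^*$ has $k$ clusters and $\rho=\rho(G,M^*)$, then $M^*$ can be found in deterministic polynomial time with at most $k^2+k\sqrt{56k\rho}$ same-cluster queries. Neither $k$ nor $\rho$ has to be known.*

*Proof.* Run $\mathbf B_2$ with all vertices free. The algorithm does not use $k$ or $\rho$. The move in Lemma 5 always produces a cluster graph, so Lemma 5 and the proof of Theorem 4 remain valid. Each label request is simulated by at most $k$ same-cluster queries, which compare the vertex with one representative of every cluster met so far. $\square$
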